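\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Aut}{Aut}

\title[A slow entropy threshold for the non-linear smoother]{A Slow Entropy Threshold for the Non-Linear Smoother of Unipotent Flows on Compact Quotients of Simple Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast the signal-to-noise ratio $\rho_t$ may decay before the initial condition of a mixing deterministic system can no longer be recovered from observations in white noise. We find the threshold for unipotent flows on compact quotients of centre-free simple Lie groups, with an absolutely continuous prior and a Lipschitz observation function that separates orbits. Let $D$ be the polynomial slow entropy of the flow and $\sigma^2$ the variance of the observation function. For $\rho_t=c/(1+t)$, the smoother is consistent if and only if $c\sigma^2\ge 2D$. The same inequality characterizes stability of the filter in total variation for equivalent priors, while weak stability holds for every $c$. The mean square error of the filter in estimating the observed quantity has logarithmic time average $\min(\sigma^2,2D/c)$. The threshold extends to all monotone $\rho_t$, apart from a boundary case. For the horocycle flow on a compact hyperbolic surface, $2D=6$.
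\end{abstract}

\keywords{Nonlinear filtering; Noise free dynamics; Filter stability; Slow entropy; Unipotent flows}
\subjclass[2020]{Primary: 60G35, 93E11, 37A17; Secondary: 37A35, 62M20.}
\maketitle

\section{Introduction}

When a deterministic system is observed in noise, everything that is unknown about its trajectory is contained in its initial condition. Two conditional distributions describe what has been learned by time $t$. The \emph{filter} is the conditional law of the present state, and the \emph{smoother} is that of the initial state. The smoother is \emph{consistent} if it converges to the Dirac measure at the true initial state. The filter is \emph{stable} if it forgets the prior with which it was started.

Reddy and Apte \cite{RA} proved consistency, and deduced stability, under two main hypotheses. Distinct orbits must stay apart on average, and the signal-to-noise ratio $\rho_t$, which we call the \emph{gain}, must increase to infinity. They remarked that their conditions on $\rho_t$ might not be optimal. The first hypothesis excludes positive entropy, but it holds for a classical family of mixing systems, the unipotent flows (see Section~\ref{sig}). For such systems the natural question points in the opposite direction from the second hypothesis: \emph{how fast may the observations fade?} The answer turns out to be $\rho_t=c/t$, with a critical constant given by an isomorphism invariant of the flow.

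\subsection{A summary of previous results}
C\'erou \cite{Ce} proved consistency when the $L^2$ distance between two observed trajectories is comparable to a diverging function of time multiplied by the distance between their initial points. The argument of \cite{RA} replaces this condition by a comparison of the accumulated gain with covering numbers in the Bowen metric. At constant gain, zero entropy signals can be recovered by the theorem of Furstenberg \cite{Fu}, while hyperbolic ones cannot be recovered from Gaussian noise \cite{La}. Filter stability at constant gain is known under observability \cite{vH} and under uniform hyperbolicity \cite{OKB}.

The closest results on fading signals are those of Lev, Peled and Peres \cite{LPP}. They give general sufficient conditions for recovery in terms of the volume growth of the signal space. For a single unknown frequency with decreasing amplitude, they show that the transition occurs at logarithmically growing energy, between two unspecified constants \cite[Theorem~1.3]{LPP}. Sharp constants are known for signals indexed by the rays of a tree \cite{ACHZ}, \cite[Section~7]{LPP}. They are also known for log-correlated fields, through Gaussian multiplicative chaos \cite{Ka,Be} and its interpretation by random shifts \cite{Sham}. In these models the correlation between two signals is given explicitly.

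Slow entropy was introduced by Katok and Thouvenot \cite{KT} to distinguish systems of zero entropy. Kanigowski, Vinhage and Wei \cite{KVW} computed it for unipotent flows. We know of no earlier result in which it appears as the threshold of an estimation problem.

\subsection{Main contributions}
We consider a unipotent flow of slow entropy $D$ on a compact quotient of a centre-free simple Lie group. The prior is absolutely continuous, the gain is monotone, and the observation function is Lipschitz with variance $\sigma^2$. Put
\[
\beta=\limsup_{t\to\infty}\frac{\sigma^2}{2\log t}\int_0^t\rho_s\,ds .
\]
Theorem~\ref{main} shows that for $\beta<D$ the law of the entire observation path is equivalent to that of pure noise, and the limiting smoother has no atoms. For $\beta>D$, and also for the critical gain $\rho_t=2D/(\sigma^2(1+t))$, the smoother is consistent provided that the observation function separates orbits. Theorem~\ref{stab} shows that the filter is weakly stable in both regimes, and stable in total variation only in the second.

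For $\rho_t=c/(1+t)$ we obtain two exact formulas. Theorem~\ref{err} gives the logarithmic time average of the filter error. Above the threshold it equals $2D/c$, whatever the observation function and the lattice. Theorem~\ref{struct} shows that below the threshold the limiting smoother has slow entropy $D-\beta$.

The main difficulty is that two orbits can produce correlated observations without ever being close. Mixing shows that such pairs are polynomially rare, but with an exponent that is too small. Lemma~\ref{tail} obtains the sharp exponent $D$ from the rigidity of unipotent flows.

\subsection{Organization of the paper}
Section~\ref{S2} contains the model, the assumptions and the results that we quote. The threshold and its consequences for stability are proved in Section~\ref{S3}. The error of the filter is computed in Section~\ref{S4}, and the limiting smoother is described in Section~\ref{S5}. Examples and conclusions follow in Sections~\ref{S6} and~\ref{S7}.

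\section{Continuous time smoother and filter for unipotent flows}\label{S2}

\subsection{Setup}
Let $G$ be a connected non-compact simple Lie group with trivial centre, with Lie algebra $\fg$ of dimension $p$. We identify $G$ with the identity component of the matrix group $\Aut(\fg)$. Let $\Gamma$ be a cocompact lattice, $X=G/\Gamma$, and $m$ the invariant probability measure on $X$. A Euclidean norm on $\fg$ defines a right invariant metric on $G$, and hence a metric $d$ on $X$.

Fix $U\in\fg\setminus\{0\}$ with $\ad U$ nilpotent, and put $u_t=\exp(tU)$. The signal is $x_t=u_tx_0$, where $x_0$ has law $\mu$. If the Jordan blocks of $\ad U$ have sizes $k_1,k_2,\dots$, set
\begin{equation}\label{D}
D=\sum_i\binom{k_i}{2}.
\end{equation}
This is the polynomial slow entropy of the flow \cite{KVW}. Only the formula \eqref{D} is used below.

The observation process is
\[
Y_t=\int_0^t\sqrt{\rho_s}\,h(u_sx_0)\,ds+W_t ,
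\]
where $h:X\to\mathbb R^n$ and $W$ is a standard Brownian motion independent of $x_0$. We write $\mathcal F^y_t$ for the filtration of $Y$, and $\WW$ for the law under which $Y$ is a Brownian motion. Define
\[
f_x(s)=\sqrt{\rho_s}\,h(u_sx),\qquad K_t(x,y)=\int_0^tf_x\cdot f_y\,ds,\qquad
Z(t,x)=\exp\Big(\int_0^tf_x\cdot dY-\tfrac12K_t(x,x)\Big).
\]
Under the assumptions below, $f_x$ has locally bounded variation, uniformly in $x$. Thus $Z$ is defined pathwise and is continuous in $(t,x)$. By Bayes' rule, the smoother and the filter are
\[
\pi^0_t(dx)=\frac{Z(t,x)\,\mu(dx)}{M_t},\qquad \pi_t=(u_t)_*\pi^0_t,\qquad\text{where } M_t=\int_XZ(t,x)\,\mu(dx).
\]
On $\mathcal F_t^y$, the law of $Y$ has density $M_t$ with respect to $\WW$. Substituting for $dY$ gives
\begin{equation}\label{logZ}
\log Z(t,y)=\tfrac12K_t(x_0,x_0)-\tfrac12\int_0^t|f_y-f_{x_0}|^2ds+\int_0^tf_y\cdot dW .
\end{equation}

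By martingale convergence, $\pi_t^0$ almost surely converges weakly to the conditional law $\pi^0_\infty$ of $x_0$ given $Y$. Let $x_0'$ be a sample from $\pi^0_\infty$, conditionally independent of $x_0$ given $Y$. The triples $(x_0,x_0',Y)$ and $(x_0',x_0,Y)$ have the same law, and the smoother is consistent exactly when $x_0'=x_0$ almost surely. Throughout, $C$ denotes constants that do not depend on time and may change from line to line.

\subsection{Stability of the filter}
Let $\bar\pi_t$ be the filter computed from the same observations with a prior $\nu$ in place of $\mu$. \emph{Weak stability}, the notion used in \cite{RA}, means that $\E|\pi_t(g)-\bar\pi_t(g)|\to0$ for every continuous $g$. \emph{Stability in total variation} means that $\E\|\pi_t-\bar\pi_t\|_{TV}\to0$, where the norm is the total mass of the variation measure.

\subsection{Main assumptions}

\begin{asu}\label{a1}
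The function $h$ is Lipschitz and non-constant, $\mu\ll m$, and $\rho:[0,\infty)\to(0,\infty)$ is monotone.
\end{asu}

\begin{asu}[Observability]\label{a2}
If $x\ne y$, then $h(u_tx)\neq h(u_ty)$ for some $t\ge0$.
\end{asu}

Assumption~\ref{a1} is in force throughout, and Assumption~\ref{a2} only where it is stated. Subtracting a known drift from $Y$, we may suppose that $m(h)=0$. We put
\[
\sigma^2=m(|h|^2),\qquad V(t)=\int_0^t\rho_s\,ds,\qquad \beta=\limsup_{t\to\infty}\frac{\sigma^2V(t)}{2\log t}\in[0,\infty].
\]

By compactness there is $r_0\in(0,1)$ with the following properties, uniformly in $x$. The chart $w\mapsto\exp(w)x$, $|w|\le r_0$, is injective, has Jacobian bounded above and below, covers the ball of radius $r_0/2$ about $x$, and satisfies $|w|/2\le d(x,\exp(w)x)\le|w|$. Define
\begin{gather*}
d_T(x,y)=\max_{0\le t\le T}d(u_tx,u_ty),\qquad \mathcal B_T=\Big\{w\in\fg:\max_{0\le t\le T}|\Ad(u_t)w|\le1\Big\},\\
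B(x,T,r)=\{\exp(w)x:w\in r\mathcal B_T\}.
\end{gather*}
Since $u_t\exp(w)x=\exp(\Ad(u_t)w)u_tx$, we have
\begin{equation}\label{balls}
B(x,T,r)\subset\{y:d_T(x,y)\le r\}\subset B(x,T,2r),\qquad r<r_0/2 .
\end{equation}
The second inclusion holds because the continuous function $|\Ad(u_t)w|$ cannot take a value in $(2r,r_0]$. The next lemma collects volume estimates of the kind used in \cite{KVW}.

\begin{lem}\label{vol}
Let $T\ge1$ and $0<r<r_0$.
\begin{enumerate}
\item[(a)] $m(B(x,T,r))\asymp r^pT^{-D}$, and $X$ has an $r$-net for $d_T$ with at most $Cr^{-p}T^D$ points.
\item[(b)] For every $R$, the set of $\theta\in\Aut(\fg)$ with $\max_{0\le t\le T}\|u_t\theta u_{-t}\|\le R$ has Haar measure at most $C_RT^{-D}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In a Jordan block of size $k$, the coordinates of $\Ad(u_t)w$ are the polynomial $\sum_{j<k}w_jt^j/j!$ and its derivatives. By equivalence of norms on polynomials of bounded degree, their maximum on $[0,T]$ is comparable to $\max_jT^j|w_j|$. Hence $\mathcal B_T$ has volume $\asymp T^{-D}$. A maximal $r$-separated set is an $r$-net, and the sets $B(x,T,r/2)$ about its points are disjoint.

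(b) Automorphisms preserve the Killing form, so they have determinant $\pm1$ and $\{\|\theta\|\le R\}$ is compact. Choose $\eta>0$ so that every automorphism with $\|\theta-I\|<2\eta$ lies in $\exp\{|w|<r_0/2\}$. Cover $\{\|\theta\|\le R\}$ by finitely many pieces, on each of which $\|\theta_1^{-1}\theta_2-I\|<\eta$.

Let $\theta_1,\theta_2$ lie in one piece and in the set in question, and write $\theta_1^{-1}\theta_2=\exp w$ with $|w|<r_0/2$. The matrix polynomial $u_t\theta_1^{-1}\theta_2u_{-t}=\exp(\Ad(u_t)w)$ is bounded by $C_R$ on $[0,T]$, so its derivative there is bounded by $C_R/T$. It therefore stays within $2\eta$ of $I$ for $t\le\delta T$, where $\delta=\delta(R)>0$. By continuity and injectivity of the chart, $w\in\mathcal B_{\delta T}$. Each piece thus contributes at most $C_RT^{-D}$.
\end{proof}

We quote two results from homogeneous dynamics. The first follows from the decay of matrix coefficients \cite[Section~2.4 and Appendix]{KM}; one passes from smooth to Lipschitz functions by mollification.

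\begin{thm}\label{mix}
There is $\alpha\in(0,1)$ such that $|m(g_1\cdot g_2\circ u_t)|\le C(g_1,g_2)(1+|t|)^{-\alpha}$ for all Lipschitz $g_1,g_2$ of mean zero.
\end{thm}

For the second, put $\mathbf G=G\times G$, $\mathbf\Gamma=\Gamma\times\Gamma$ and $\mathbf u_t=(u_t,u_t)$. Part (a) is Ratner's measure classification \cite{R91}, in the form of \cite[Theorem~2.2]{MS}. Part (b) is the linearization theorem of Dani and Margulis \cite{DM}, in the form of \cite[Theorem~4.1]{Shah}.

\begin{thm}\label{ratner}
There is a countable family $\mathcal H$ of closed connected subgroups $H\subset\mathbf G$, with $H\cap\mathbf\Gamma$ a lattice in $H$, and there are $\mathbf u_t$-invariant Borel sets $T_H\subset X\times X$, such that the following hold.
\begin{enumerate}
\item[(a)] Every $\mathbf u_t$-invariant probability measure $\lambda$ is carried by $\bigcup_HT_H$. Almost every ergodic component of $\lambda|_{T_H}$ is the $\mathbf gH\mathbf g^{-1}$-invariant probability measure on a closed orbit $\mathbf gH\mathbf\Gamma/\mathbf\Gamma$.
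\item[(b)] Let $H\in\mathcal H$ have Lie algebra $\fh$, and let $p_H$ span $\wedge^{\dim\fh}\fh$. For every compact subset of $T_H$ and every $\delta>0$, there are an open neighbourhood $\mathcal O$ of that subset and a number $R$ with this property: if the orbit $\mathbf u_t\mathbf g\mathbf\Gamma$ spends more than a fraction $\delta$ of $[0,T]$ in $\mathcal O$, then some $\boldsymbol\gamma\in\mathbf\Gamma$ satisfies $|\Ad(\mathbf u_t\mathbf g\boldsymbol\gamma)p_H|\le R$ for all $t\in[0,T]$.
\end{enumerate}
\end{thm}

\subsection{Discussion about the assumptions}\label{sig}
For a flow $\phi_t$, the separation hypothesis \cite[Assumption~2.4]{RA} requires
\[
\sum_{i\le N}\rho_{i\tau}\,d(\phi_{i\tau}x,\phi_{i\tau}y)^2\ge L(b)^2\sum_{i\le N}\rho_{i\tau}
\]
for all $N$ and almost all pairs in an open trapping region with $d(x,y)\ge b$. By continuity it then holds for all pairs with $d(x,y)>b$, so no two distinct orbits are asymptotic. By \cite{BHR}, the topological entropy on every compact invariant subset is zero. In particular, the hypothesis cannot hold with a constant independent of the pair in the presence of a stable manifold, as in the hyperbolic and Lorenz examples of \cite[Section~6]{RA}.

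Unipotent flows do satisfy it. The following lemma gives the unweighted form. The form with polynomially growing weights follows by discarding an initial interval $[0,\delta T]$.

\begin{lem}\label{sep}
For every $b>0$ there is $L>0$ such that $\int_0^Td(u_tx,u_ty)^2dt\ge L^2T$ whenever $d(x,y)\ge b$ and $T>0$. Under Assumption~\ref{a2}, if $\rho$ is non-increasing and $x\neq y$, there are $c,C>0$ such that
\[
\int_0^T|f_x-f_y|^2ds\ge cV(T)-C\qquad\text{for all }T.
\]
\end{lem}

\begin{proof}
Fix $r<\min(b,r_0/2)$, and let $(s,s')$ be a component of $\{t\in(0,T):d(u_tx,u_ty)<r\}$. At time $s$ the distance equals $r$. By \eqref{balls}, on $[s,s']$ we have $u_ty=\exp(w(t))u_tx$, where $w$ is a polynomial of degree less than $p$ with $|w(t)|\le2r$ and $|w(s)|\ge r$. Equivalence of norms gives $\int_s^{s'}|w|^2\ge r^2(s'-s)/C$. The distance is at least $|w|/2$ on each component and at least $r$ elsewhere, which proves the first claim.

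It follows that $(u_tx,u_ty)$ spends at least a fixed fraction of $[0,T]$ in the compact set $\{d\ge L/2\}$. By Assumption~\ref{a2} and compactness, there is $T_1$ such that $\int_0^{T_1}|h(u_sx')-h(u_sy')|^2ds$ is bounded away from zero for $(x',y')$ in this set. Integrating along the orbit gives $\int_0^T|h(u_tx)-h(u_ty)|^2dt\ge cT-C$ for all $T$. Integration by parts against the non-increasing function $\rho$ finishes the proof.
\end{proof}

\section{Main results}\label{S3}

Theorem~\ref{main} locates the threshold for the smoother, and Theorem~\ref{stab} draws the consequences for the filter.

\begin{thm}\label{main}
In the setting of Section~\ref{S2}, suppose that Assumption~\ref{a1} holds.
\begin{enumerate}
\item[(i)] If $\beta<D$, then the law of $(Y_t)_{t\ge0}$ is equivalent to $\WW$, and $\pi^0_\infty$ almost surely has no atoms. Moreover $\E|\pi_t(g)-m(g)|^2\to0$ for every continuous $g$.
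\item[(ii)] If Assumption~\ref{a2} holds and
\begin{equation}\label{super}
\limsup_{t\to\infty}\frac{\frac12\sigma^2V(t)-D\log t}{\sqrt{\log t}}>-\infty ,
\end{equation}
then $\pi_t^0\to\delta_{x_0}$ weakly, almost surely. Condition \eqref{super} holds whenever $\beta>D$.
\end{enumerate}
In particular, under Assumption~\ref{a2} and for $\rho_t=c/(1+t)$, the smoother is consistent if and only if $c\sigma^2\ge2D$.
\end{thm}

The proof rests on four lemmas about the ergodic integrals
\[
S_t(x,y)=\int_0^th(u_sx)\cdot h(u_sy)\,ds .
\]
For $\epsilon>0$ and $\kappa=\alpha/4$, we introduce two decorrelation times, with $\inf\emptyset=\infty$:
\begin{align*}
\tau_\epsilon(x,y)&=\inf\{T\ge2:|S_t(x,y)|\le\epsilon t\text{ for all }t\ge T\},\\
N(x,y)&=\inf\{T\ge2:|S_t(x,y)|\le t^{1-\kappa}\text{ for all }t\ge T\}.
\end{align*}
We need the sharp tail of $\tau_\epsilon$. Any polynomial tail suffices for $N$, because it enters only through a small power.

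\begin{lem}\label{weak}
We have $(m\otimes m)(N>T)\le CT^{-\kappa}$. For $m$-almost every $x$, $S_t(x,x)=\sigma^2t+O(t^{1-\kappa})$.
\end{lem}

\begin{proof}
Theorem~\ref{mix} gives $\int S_t^2\,d(m\otimes m)\le Ct^{2-\alpha}$. Thus, for $t\in[T,2T]$, the set $\{|S_t|>T^{1-\kappa}/2\}$ has measure at most $CT^{2\kappa-\alpha}$. Since $S_t$ is Lipschitz in $t$, it is enough to test $O(T^\kappa)$ values of $t$ to ensure $|S_t|\le t^{1-\kappa}$ on $[T,2T]$. The exceptional set has measure at most $CT^{3\kappa-\alpha}=CT^{-\kappa}$, and we sum over dyadic intervals. The same argument applies to the ergodic integrals of $|h|^2-\sigma^2$ on $X$.
\end{proof}

\begin{lem}\label{weights}
Suppose that, for some $A$,
\begin{equation}\label{loggain}
\rho\text{ is non-increasing and }V(t)\le A\log t\text{ for }t\ge2.
\end{equation}
\begin{enumerate}
\item[(a)] For $m$-almost every $x$, $K_t(x,x)=\sigma^2V(t)+O(1)$.
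\item[(b)] If $|S_r(x,y)|\le\epsilon r$ for all $r\in[s,t]$, then $K_t(x,y)-K_s(x,y)\le2A\epsilon\log N(x,y)+C$, where $C$ depends only on $\rho$ and $\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F$ be increasing and absolutely continuous with $F(0)=0$, and let $S$ be Lipschitz with $|S|\le F$ on $[s,t]$. Integrating by parts twice,
\[
\Big|\int_s^t\rho\,dS\Big|\le\rho_tF(t)+\rho_sF(s)+\int_s^tF\,d(-\rho)=2\rho_sF(s)+\int_s^t\rho\,dF\le2\int_0^\infty\rho\,dF .
\]
By \eqref{loggain}, $\int_0^\infty\rho_rr^{-\kappa}dr<\infty$. For (a), apply the inequality to $S_r(x,x)-\sigma^2r$ with $s=0$ and $F(r)=C_xr^{1-\kappa}$. For (b), apply it to $S_r(x,y)$ with $F(r)=\epsilon\min(r,N(x,y))+r^{1-\kappa}$.
\end{proof}

Call $x$ \emph{generic} if $T^{-1}\int_0^T\delta_{u_tx}\,dt\to m$ weakly. Call a Borel set $E$ \emph{uniform} if this convergence holds uniformly for $x\in E$. By the theorems of Birkhoff and Egorov, there are uniform sets of measure arbitrarily close to $1$. Fix a compact set $\Omega\subset G$ with $\Omega\Gamma=G$.

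The next lemma says that a long correlation must have an algebraic cause. It is a finite time version of the rigidity of joinings \cite{R83}, obtained by a compactness argument in the manner of \cite{DM,MS}.

\begin{lem}\label{rigid}
There is a countable set $\mathcal C\subset\Aut(\fg)$ with the following property. For every uniform set $E$ and every $\epsilon>0$, there are a finite set $\mathcal C_0\subset\mathcal C$ and numbers $R,T_0$ such that, if
\[
g,g'\in\Omega,\qquad g\Gamma,\,g'\Gamma\in E,\qquad T\ge T_0,\qquad |S_T(g\Gamma,g'\Gamma)|\ge\epsilon T,
\]
then some $a\in\mathcal C_0$ satisfies
\begin{equation}\label{track}
\|u_t\,g'ag^{-1}u_{-t}\|\le R\qquad\text{for }0\le t\le T.
\end{equation}
\end{lem}

\begin{proof}
For $a\in\Aut(\fg)$ let $H_a=\{(g,aga^{-1}):g\in G\}$. Its Lie algebra is the graph of $a$. Let $\mathcal C$ be the union of the sets $\Gamma a\Gamma$ over all $a$ with $H_a\in\mathcal H$. It is countable, and we enumerate it.

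Suppose that the conclusion fails for some $E$ and $\epsilon$. For each $j$, take a counterexample $(g_j,g_j',T_j)$ for $R=T_0=j$ and for $\mathcal C_0$ the first $j$ elements of $\mathcal C$. Along a subsequence, the empirical measures $\lambda_j$ of the orbits $\mathbf u_t(g_j,g_j')\mathbf\Gamma$, $0\le t\le T_j$, converge to an invariant measure $\lambda$. Both marginals of $\lambda$ equal $m$, because $E$ is uniform. Since $m$ is ergodic, the same holds for almost every ergodic component. Also $|\int h(x)\cdot h(y)\,d\lambda|\ge\epsilon$, so $\lambda\ne m\otimes m$. By Theorem~\ref{ratner}(a), $\lambda(T_H)>0$ for some $H\ne\mathbf G$.

Some orbit $\mathbf gH\mathbf\Gamma/\mathbf\Gamma$ then carries a measure with marginals $m$. Hence $\fh$ projects onto both factors of $\fg\oplus\fg$, since otherwise a projection of the orbit would be $m$-null. The intersection of $\fh$ with either factor is therefore an ideal of $\fg$. It cannot be $\fg$, as that would force $\fh=\fg\oplus\fg$, so it is zero. Thus $H=H_a$ for some $a$.

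Choose $\delta>0$ and a compact subset of $T_H$ of $\lambda$-measure greater than $\delta$, and let $\mathcal O$ be given by Theorem~\ref{ratner}(b). For large $j$ we have $\lambda_j(\mathcal O)>\delta$. So there are $\gamma_j,\gamma_j'\in\Gamma$ such that $\Ad(u_tg_j\gamma_j,u_tg_j'\gamma_j')p_H$ is bounded, uniformly in $j$ and $t\in[0,T_j]$. We may take $p_H=\bigwedge_i(e_i,ae_i)$ for a basis $(e_i)$ of $\fg$. Elements of $G$ have determinant $1$, so
\[
\Ad(g,g')\,p_H=\bigwedge_i(ge_i,g'ae_i)=\bigwedge_i(e_i,g'ag^{-1}e_i).
\]
Up to sign, the entries of the matrix $g'ag^{-1}$ are among the coordinates of this vector. Hence \eqref{track} holds for $(g_j,g_j',T_j)$ and $a_j=\gamma_j'a\gamma_j^{-1}$, with a bound independent of $j$.

Taking $t=0$ shows that the $a_j$ are bounded. The group $\Gamma\cap a^{-1}\Gamma a$ is a lattice in $G$, because $H_a\cap\mathbf\Gamma$ is a lattice in $H_a$. It therefore has finite index in $\Gamma$, and $\Gamma a\Gamma$ is a finite union of cosets of $\Gamma$. So the $a_j$ take finitely many values, all in $\mathcal C$. For large $j$ this contradicts the choice of $(g_j,g_j',T_j)$.
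\end{proof}

\begin{lem}\label{tail}
Let $\epsilon>0$.
\begin{enumerate}
\item[(a)] For every uniform set $E$, $(m\otimes m)\big((E\times E)\cap\{\tau_\epsilon>T\}\big)\le C_{E,\epsilon}T^{-D}$.
\item[(b)] For generic $x$, the generic points $y$ with $\tau_\epsilon(x,y)=\infty$ lie in a countable union $\mathcal T(x)$ of orbits of the centralizer of $\{u_t\}$ in $G$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\tau_\epsilon>T\ge\max(T_0,2)$, then $|S_t|>\epsilon t$ for some $t\ge T$. Hence \eqref{track} holds on $[0,T]$ for some $a\in\mathcal C_0$. For fixed $g$ and $a$, the map $g'\mapsto g'ag^{-1}$ preserves Haar measure, so Lemma~\ref{vol}(b) applies.

(b) Fix a lift $g\in\Omega$ of $x$, let $g'\in\Omega$ be a lift of $y$, and apply Lemma~\ref{rigid} to $E=\{x,y\}$. One $a\in\mathcal C_0$ satisfies \eqref{track} for arbitrarily large $T$. A bounded polynomial is constant, so $g'ag^{-1}$ commutes with every $u_t$. For fixed $g$ and $a$, the elements $g'\in G$ with this property form at most one coset of the centralizer. Finally, $\mathcal C$ is countable.
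\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
We use the truncated second moment method familiar from multiplicative chaos \cite{Be}, with $\tau_\epsilon$ as the branching time. Since $\beta<\infty$, condition \eqref{loggain} holds. Fix $b$ and $q$ with
\begin{equation}\label{bq}
\beta<b<D/q<D .
\end{equation}
Given $x_0$, the integral $\int_0^tf_{x_0}\cdot dW$ is a Brownian motion run for a time $O(\log t)$, so it is $o(\log t)$ almost surely. By \eqref{logZ} and Lemma~\ref{weights}(a), $\limsup_t\log Z(t,x_0)/\log t\le\beta$. We can therefore choose $L$, and a uniform set $E$ on which $d\mu/dm\le L$, so that the event
\[
\mathcal G=\{x_0\in E,\ Z(t,x_0)\le Lt^b\text{ for all }t\ge2\}
\]
has probability as close to $1$ as we wish. For $t\le\infty$ let $\tilde\pi_t=\PP(\{x_0\in\cdot\,\}\cap\mathcal G\mid\mathcal F_t^y)$. For finite $t\geq2$, Bayes' rule gives $M_t\tilde\pi_t(dx)\le L\tilde Z(t,x)\,m(dx)$, where
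\[
\tilde Z(t,x)=Z(t,x)\,\mathbf 1\{x\in E,\ Z(s,x)\le Ls^b\text{ for }2\le s\le t\}.
\]

Fix $x,y\in E$ and put $s=\min(t,\tau_\epsilon(x,y))$. Under $\WW$, the increments of $Y$ after time $s$ are independent of $Z(s,y)$, which has mean one. By Lemma~\ref{weights}(b),
\begin{align*}
\E_\WW\big[\tilde Z(t,x)\tilde Z(t,y)\big]
&\le Ls^b\,\E_\WW\Big[Z(s,y)\,\frac{Z(t,x)Z(t,y)}{Z(s,x)Z(s,y)}\Big]\\
&=Ls^b\,e^{K_t(x,y)-K_s(x,y)}\le C\,\tau_\epsilon(x,y)^b\,N(x,y)^{2A\epsilon}.
\end{align*}
Fix $q'\in(q,D/b)$. By Lemma~\ref{tail}(a), $\tau_\epsilon^b\in L^{q'}(E\times E)$ for every $\epsilon$. By Lemma~\ref{weak} and H\"older's inequality, we can fix $\epsilon$ so small that $\tau_\epsilon^bN^{2A\epsilon}\in L^q(E\times E)$. For every Borel set $O\subset X\times X$ it follows that
\[
\E\big[M_t\,\tilde\pi_t^{\otimes2}(O)\big]=\E_\WW\big[(M_t\tilde\pi_t)^{\otimes2}(O)\big]\le C\,(m\otimes m)(O)^{1-1/q}.
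\]

Let $t\to\infty$ along the integers. Under $\PP$, the process $1/M_t$ is a positive martingale, so $M_t\to M_\infty\in(0,\infty]$. Also $\tilde\pi_t\to\tilde\pi_\infty$ weakly. Fatou's lemma gives, with $\infty\cdot0=0$,
\begin{equation}\label{energy}
\E\big[M_\infty\,\tilde\pi_\infty^{\otimes2}(O)\big]\le C\,(m\otimes m)(O)^{1-1/q}
\end{equation}
for open $O$. By outer regularity, \eqref{energy} holds for all Borel sets.

Taking $O=X\times X$ shows that $M_\infty<\infty$ almost surely on $\mathcal G$, and hence almost surely. This says that the law of $Y$ is absolutely continuous with respect to $\WW$, with density $M_\infty$. For each $s$, the function $Z(s,\cdot)$ is bounded away from $0$ and $\infty$ on $X$. So under $\WW$ the event $\{M_\infty>0\}$ depends only on the increments of $Y$ after time $s$. By Kolmogorov's zero--one law it has probability one, and the two laws are equivalent.

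Let $Q=\E[\pi^0_\infty\otimes\pi^0_\infty]$ be the law of $(x_0,x_0')$. If $O$ is $m\otimes m$-null, then \eqref{energy} gives $Q(O)\le2\PP(\mathcal G^c)$, which is arbitrarily small. Thus $Q\ll m\otimes m$. In particular the diagonal is $Q$-null, so $\pi^0_\infty$ has no atoms. Finally, if $m(g)=0$, Jensen's inequality gives
\[
\E\,\pi_t(g)^2\le\E\,\pi^0_\infty(g\circ u_t)^2=\int g(u_tx)g(u_ty)\,Q(dx,dy).
\]
This tends to zero because the product flow is mixing and $Q\ll m\otimes m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
\emph{Step 1: reduction to \eqref{loggain}.} If $\rho'\le\rho$ and $\tilde W$ is an independent Brownian motion, then
\begin{equation}\label{degrade}
dY'=\sqrt{\rho'/\rho}\;dY+\sqrt{1-\rho'/\rho}\;d\tilde W
\end{equation}
is an observation process with gain $\rho'$. If $Y'$ determines $x_0$, then so does $Y$. We may therefore decrease the gain as long as \eqref{super} is kept. A non-decreasing gain can be replaced by the constant $\rho_0$, so we suppose that $\rho$ is non-increasing. If $\beta<\infty$, then \eqref{loggain} holds.

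If $\beta=\infty$, put $c=4D/\sigma^2$. Choose times $s_k\ge2$ with $s_{k+1}\ge s_k^2$, such that the maximum of $V(t)/\log t$ on $[2,s_k]$ is attained at $s_k$ and exceeds $c$. The numbers $\theta_k=c\log s_k/V(s_k)<1$ are non-increasing. Let $\rho'=\theta_1\rho$ on $[0,s_1]$ and $\rho'=\theta_k\rho$ on $(s_{k-1},s_k]$. This gain is non-increasing, and its integral up to $s_k$ is at least $c\log s_k$. Its integral up to any $t\ge2$ is at most $\sum_{s_j<t}c\log s_j+c\log t\le3c\log t$. So it satisfies \eqref{super} and \eqref{loggain}.

We now assume \eqref{loggain}, and fix times $t_k$ such that
\[
\ell_k:=\log t_k>2^k/r_0,\qquad \tfrac12\sigma^2V(t_k)\ge D\ell_k-C\sqrt{\ell_k}.
\]
In particular $V(t_k)\asymp\ell_k$. Define
\[
B_k(x)=B(x,t_k,1/\ell_k),\qquad\Lambda_k(x)=\int_{B_k(x)}Z(t_k,y)\,m(dy).
\]

\emph{Step 2: $\limsup_k\Lambda_k(x_0')=\infty$ almost surely.} Since $(x_0',Y)$ and $(x_0,Y)$ have the same law, it suffices to prove this for $x_0$. Condition on $x_0$. For $y\in B_k(x_0)$ we have $\int_0^{t_k}|f_y-f_{x_0}|^2ds\le C/\ell_k$. The average of $\int_0^{t_k}(f_y-f_{x_0})\cdot dW$ over $y\in B_k(x_0)$ is thus centred with variance at most $C/\ell_k$, and tends to zero almost surely. By Jensen's inequality, \eqref{logZ}, and Lemmas~\ref{vol}(a) and~\ref{weights}(a),
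\begin{align*}
\log\Lambda_k(x_0)&\ge\tfrac12\sigma^2V(t_k)+\int_0^{t_k}f_{x_0}\cdot dW-D\ell_k-p\log\ell_k-O(1)\\
&\ge\int_0^{t_k}f_{x_0}\cdot dW-O(\sqrt{\ell_k}).
\end{align*}
The variables $\ell_k^{-1/2}\int_0^{t_k}f_{x_0}\cdot dW$ are centred Gaussian with variances bounded away from zero. Their upper limit therefore exceeds any given number with positive probability. It is a tail variable of $W$, so it equals $+\infty$ almost surely.

\emph{Step 3: $x_0'\in\mathcal T(x_0)$ almost surely.} Fix $\epsilon$ with $4A\epsilon<\kappa$, and condition on $x_0=x$. By Lemma~\ref{weak}, we may suppose that $x$ is generic and that $N(x,\cdot)^{4A\epsilon}\in L^1(m)$. Let $Z^W$ be defined like $Z$, with $W$ in place of $Y$, so that $Z(t,y)=Z^W(t,y)e^{K_t(x,y)}$. The sequence
\[
\Xi_k=\int_XZ^W(t_k,y)\,N(x,y)^{4A\epsilon}\,m(dy)
\]
is a non-negative martingale, so it is almost surely bounded.

Suppose that $s=\tau_\epsilon(x,x_0')$ is finite. For $y\in B_k(x_0')$ and $r\le t_k$, we have $|S_r(x,y)-S_r(x,x_0')|\le Cr/\ell_k$. For large $k$ this gives $|S_r(x,y)|\le2\epsilon r$ on $[s,t_k]$. By Lemma~\ref{weights}(b),
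\[
K_{t_k}(x,y)\le\|h\|_\infty^2V(s)+4A\epsilon\log N(x,y)+C,\qquad y\in B_k(x_0').
\]
Hence $\Lambda_k(x_0')\le C_s\Xi_k$ for large $k$, which by Step 2 has probability zero. Therefore $\tau_\epsilon(x,x_0')=\infty$ almost surely. As $x_0'$ is almost surely generic, Lemma~\ref{tail}(b) applies.

\emph{Step 4: $x_0'=x_0$ almost surely.} We keep conditioning on $x_0=x$. The centralizer of $\{u_t\}$ has Lie algebra $\ker\ad U$. So $\mathcal T(x)$ is a countable union of sets of the form
\[
\{y_w=\exp(w)y_0:\ w\in\ker\ad U,\ |w|\le1\},
\]
and these sets do not depend on $W$. On each of them, $d(u_ty_w,u_ty_{w'})\le C|w-w'|$ for all $t$. The Gaussian field $w\mapsto\int_0^{t_k}(f_{y_w}-f_x)\cdot dW$ thus has variance at most $C\ell_k$, and canonical metric at most $C\sqrt{\ell_k}\,|w-w'|$. By Dudley's entropy bound \cite[Theorem~6.1]{Le}, used here as in \cite{RA}, its supremum norm has expectation at most $C\sqrt{\ell_k}$. Since $\sum_k\ell_k^{-1/2}<\infty$, that norm is $o(\ell_k)$ almost surely.

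By Step 3 and \eqref{logZ}, it follows that almost surely
\[
\log Z(t_k,x_0')-\log Z(t_k,x_0)=-\tfrac12\int_0^{t_k}|f_{x_0'}-f_{x_0}|^2ds+o(\ell_k).
\]
This is a statement about $(x_0,x_0',Y)$, so it also holds with $x_0$ and $x_0'$ exchanged. Adding the two statements gives $\int_0^{t_k}|f_{x_0'}-f_{x_0}|^2ds=o(V(t_k))$. By Lemma~\ref{sep}, $x_0'=x_0$.
\end{proof}

\subsection{Stability of the filter}

\begin{thm}\label{stab}
Let $\nu$ be a probability measure equivalent to $\mu$. Under the hypotheses of Theorem~\ref{main}(ii), the filter is stable in total variation. Under those of Theorem~\ref{main}(i), it is weakly stable, but $\lim_t\E\|\pi_t-\bar\pi_t\|_{TV}>0$ unless $\nu=\mu$.
\end{thm}

\begin{proof}
We begin as in \cite[Theorem~3.8]{RA}. Put $J=d\nu/d\mu$ and $J_t=\E[J(x_0)\mid\mathcal F_t^y]$ for $t\le\infty$. The smoother with prior $\nu$ has density $J/J_t$ with respect to $\pi_t^0$, and $u_t$ is a bijection. Each variable $J(x_0)/J_t$ has mean one, so martingale convergence and Scheff\'e's lemma give
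\[
\E\|\pi_t-\bar\pi_t\|_{TV}=\E\Big|\frac{J(x_0)}{J_t}-1\Big|\longrightarrow\E\Big|\frac{J(x_0)}{J_\infty}-1\Big| .
\]
The limit vanishes exactly when $J(x_0)$ is determined by $Y$, which is so in case (ii).

In case (i), suppose that $\nu\ne\mu$, so that $0<\mu(J>1)<1$. Apply Theorem~\ref{main}(i) to $\mu$ conditioned on $\{J>1\}$ and on $\{J\le1\}$. The two resulting laws of $Y$ are equivalent, so $Y$ does not determine $J(x_0)$. Applying the same theorem to $\mu$ and to $\nu$, whose observation laws are also equivalent, shows that $\pi_t(g)$ and $\bar\pi_t(g)$ both tend to $m(g)$ in $\PP$-probability. This is weak stability.
\end{proof}

\subsection{Comparison with the results in \cite{RA} and \cite{Ce}}
Take $h$ bi-Lipschitz and $\rho_t=c(1+t)^a$. The hypotheses of \cite{RA} require $a>0$, and they yield an exponential rate of concentration, which we do not claim. Theorem~\ref{main} gives consistency exactly when $a>-1$, or $a=-1$ and $c\sigma^2\ge2D$.

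Under C\'erou's condition, divergence of the accumulated gain is enough for consistency. For unipotent flows it is not. If $a=-1$ and $c\sigma^2<2D$, then Lemma~\ref{sep} and the Cameron--Martin theorem show that any two initial conditions give mutually singular observation laws. Nevertheless, every absolutely continuous mixture of these laws is equivalent to pure noise.

\section{Error of the filter}\label{S4}

A consistent smoother need not give an accurate filter, since the flow keeps stretching what remains of the uncertainty. For gains of order $1/t$ the balance can be computed exactly. Let $e_t=\E|h(x_t)-\pi_t(h)|^2$.

\begin{thm}\label{err}
Under Assumption~\ref{a1}, with $\rho_t=c/(1+t)$,
\[
\lim_{T\to\infty}\frac1{\log T}\int_0^T\frac{e_t}{1+t}\,dt=\min\Big(\sigma^2,\frac{2D}{c}\Big).
\]
\end{thm}

\begin{proof}
Let $I_T(c)$ be the mutual information between $x_0$ and $Y_{[0,T]}$. Duncan's theorem \cite{Du} states that
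\[
I_T(c)=\frac12\int_0^T\rho_te_t\,dt .
\]
Here $\beta=c\sigma^2/2$, so we must show that $I_T(c)/\log T\to\min(\beta,D)$.

If $\beta<D$, then $\E|\pi_t(h)|^2\to0$ by Theorem~\ref{main}(i), and $\E|h(x_t)|^2\to\sigma^2$ by mixing. Hence $e_t\to\sigma^2$, as required.

Let $\beta\ge D$. By \eqref{degrade} and the data processing inequality, $I_T(c)$ is non-decreasing in $c$. The previous case then gives $\liminf_T I_T(c)/\log T\ge D$. For the upper bound, take the $r$-net of Lemma~\ref{vol}(a), and let $\hat x$ be a point of the net nearest to $x_0$ for $d_T$. The estimator $h(u_t\hat x)$ of $h(x_t)$ has error at most $Cr$ for $t\le T$. The chain rule and Duncan's theorem, applied conditionally on $\hat x$, give
\[
I_T(c)=I(\hat x;Y_{[0,T]})+I(x_0;Y_{[0,T]}\mid\hat x)\le\log(Cr^{-p}T^D)+Cr^2V(T).
\]
Divide by $\log T$, let $T\to\infty$, and then let $r\to0$.
\end{proof}

\section{Structure of the conditional distribution}\label{S5}

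Fix $0<r<r_0/4$. Let $n(T)$ be the least number of open $d_T$-balls of radius $r$ whose union has $\pi^0_\infty$-measure at least $1/2$. For $m$ in place of $\pi^0_\infty$, this number is of order $T^D$ by Lemma~\ref{vol}. Below the threshold, the observations lower the exponent by exactly $\beta$.

\begin{thm}\label{struct}
Under Assumption~\ref{a1}, let $\rho_t=c/(1+t)$ with $c\sigma^2<2D$. Then
\[
\frac{\log n(T)}{\log T}\longrightarrow D-\frac{c\sigma^2}{2}\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
Fix $\eta>0$. For the lower bound, choose $b$ and $q$ in \eqref{bq} with $D/q<\beta+\eta$. The set $O_T=\{d_T\le2r\}$ has $m\otimes m$-measure at most $CT^{-D}$, by \eqref{balls} and Lemma~\ref{vol}(a). Since $M_\infty>0$, inequality \eqref{energy} shows that
\[
T^{D-\beta-\eta}\,\tilde\pi_\infty^{\otimes2}(O_T)\longrightarrow0\qquad\text{in probability.}
\]
With probability at least $1-4\PP(\mathcal G^c)$ we have $\tilde\pi_\infty(X)\ge3/4$. The $n(T)$ balls then cover $\tilde\pi_\infty$-mass at least $1/4$. Splitting their union into $n(T)$ disjoint pieces, each inside one ball, and using the Cauchy--Schwarz inequality, we get $n(T)\,\tilde\pi_\infty^{\otimes2}(O_T)\ge1/16$. As $\PP(\mathcal G^c)$ is arbitrarily small, $n(T)\ge T^{D-\beta-\eta}$ with probability tending to one.

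For the upper bound, take an $r'$-net for $d_T$ from Lemma~\ref{vol}(a), where $r'<r$ is fixed. Call a point $y$ of the net \emph{heavy} if $Z(T,y)\ge T^{\beta-\eta}$. Since $\E_\WW Z(T,y)=1$, the expected number of heavy points under $\WW$ is at most $C_{r'}T^{D-\beta+\eta}$. So there are at most $T^{D-\beta+2\eta}$ of them with $\WW$-probability tending to one. By Theorem~\ref{main}(i), the same holds under $\PP$.

If $\hat x$ is a point of the net nearest to $x_0$, then \eqref{logZ} gives
\[
\log Z(T,\hat x)\ge(\beta-Cr'^2)\log T-O_{\PP}(\sqrt{\log T}).
\]
For small $r'$, the point $\hat x$ is thus heavy with probability tending to one. The union of the $r$-balls about the heavy points is determined by $Y$, and contains $x_0$ with probability tending to one. Its $\pi_\infty^0$-measure therefore tends to one in probability. Hence $n(T)\le T^{D-\beta+2\eta}$ with probability tending to one.
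\end{proof}

\section{Examples and Discussions}\label{S6}

\subsection{Horocycle flows}
Let $G=PSL_2(\mathbb R)$ and let $\Gamma$ be torsion free. Then $X$ is the unit tangent bundle of a compact hyperbolic surface, and $u_t$ is its horocycle flow. The map $\ad U$ has one Jordan block of size $3$, so $D=3$. Any injective Lipschitz function $h$ satisfies Assumption~\ref{a2}. With gain $c/(1+t)$, the initial condition can be recovered exactly when $c\sigma^2\ge6$, and the averaged filter error is then $6/c$. The mixing rate depends on the Laplace spectrum of the surface, but these constants do not.

\subsection{Other groups}
The following values are read off from \eqref{D}, and hold for every cocompact lattice.
\begin{center}
\begin{tabular}{llll}
$G$ & $U$ & non-trivial Jordan blocks of $\ad U$ & $D$\\ \hline
$SO_0(k,1)$, $k\ge2$ & any non-zero nilpotent & $k-1$ of size $3$ & $3(k-1)$\\
$PSL_k(\mathbb R)$ & rank one & one of size $3$, $2k-4$ of size $2$ & $2k-1$\\
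$PSL_k(\mathbb R)$ & rank $k-1$ & sizes $3,5,\dots,2k-1$ & $k(k-1)(4k+1)/6$
\end{tabular}
\end{center}
For example, a compact quotient of $PSL_3(\mathbb R)$ carries two mixing unipotent flows with thresholds $c\sigma^2=10$ and $c\sigma^2=26$, for the same injective observation function. Both flows have zero entropy and zero Lyapunov exponents.

\section{Conclusions}\label{S7}

For the unipotent flows considered here, slow entropy measures the cost of recovering the initial condition. The quantity $\frac12\sigma^2\int_0^t\rho_s\,ds$ has to keep pace with $D\log t$, in the precise sense of Theorem~\ref{main}. The same constant governs stability in total variation, the error of the filter, and the size of the limiting smoother.

Several questions remain. For a general monotone gain, we do not decide the case in which $\beta=D$ and \eqref{super} fails. Theorem~\ref{err} concerns a time average, and we have not shown that $e_t$ itself converges at or above the threshold. Finally, Lemma~\ref{rigid} uses the simplicity of $G$ to exclude intermediate factors. For products and for nilflows, one may expect a sequence of thresholds at which successively larger factors are recovered.

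\end{document}
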